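# Exact Spectral Initialization for Complex Quadratic Systems Takes Order $n^{3/2}$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x\in\mathbb C^n$ from $m$ measurements $y_i=x^*A_ix$. The method of Huang, Gupta and Dokmanić starts from a leading left or right singular vector of $S=\sum_i\bar y_iA_i$ and refines it by Wirtinger flow. We ask how good this starting point can be when the matrices $A_i$ are chosen freely. Call the matrices *exact* if, for every nonzero signal, both leading singular vectors are proportional to $x$. We prove that exactness requires $m\ge n^{3/2}-2n$. We construct exact full-rank matrices with $m=(1+o(1))n^{3/2}$ when $n$ is a power of 4, and with $m\le(2+o(1))n^{3/2}$ for all $n$. The construction uses an elliptic quadric over a finite field, and it turns the least-squares problem into an eigenvalue problem even for noisy data. We also bound approximate recovery. If $S$ always has a constant relative spectral gap, then a small worst-case error $\delta$ in both singular vectors requires $m\ge c\min\{n^{3/2},n\delta^{-3/2}\}$. This order is optimal for $\delta\le n^{-1/3}$.

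## I. Introduction

Quadratic measurements arise in phase retrieval, distance geometry and power system estimation. In phase retrieval each measurement matrix has rank one, while the other applications lead to matrices of higher rank. The common model is
$$y_i=x^*A_ix,\qquad A_i\in\mathbb C^{n\times n},\quad i=1,\dots,m. \tag{1}$$

Huang, Gupta and Dokmanić [1] solve (1) for rotation-invariant sub-Gaussian matrices with $m=O(n)$. They first take a leading singular vector of $\sum_i\bar y_iA_i$, noting that the left and the right one serve equally well. They then run Wirtinger flow on the least-squares loss. They also interpret the first stage as an approximate projection of $xx^*$ onto the span of the $A_i$, and propose this as a way to initialize with other measurements.

This proposal raises the question of how much better matrices can achieve. Can the first stage return the signal itself, so that the second stage disappears? This happens trivially for an orthonormal basis of $n^2$ matrices. On the other hand, $O(n)$ measurements already determine every signal.

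We show that the answer lies between these two orders. About $n^{3/2}$ measurements are necessary and sufficient for both singular vectors to be exact on every signal, and we find the leading constant when $n$ is a power of 4. For normal matrices, the lower bound needs only the right singular vector. Exact designs of size $O(n^{3/2})$ can also satisfy the concentration property used in [1]. Among designs with a constant spectral gap, worst-case error $O(n^{-1/3})$ already costs as much as exactness, up to a constant factor.

### A. Prior art

Spectral initialization goes back to [2], and was combined with Wirtinger flow in [3]. Later work optimized the processing of the data for a given ensemble [4], [5]. We keep the estimator of [1] and optimize the ensemble. Wang and Xu [6] showed that $4n-4$ generic Hermitian matrices give injective measurements, which does not make the initializer exact.

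The closest earlier results are the linear reconstruction formulas of Balan, Bodmann, Casazza and Edidin [7], and of Bachoc and Ehler [8]. They recover all of $xx^*$ linearly and therefore use order $n^2$ measurements. We know of no earlier exact design of subquadratic size. Our identity (7) describes a complex tight 2-fusion frame, in the terminology of [9]. Subquadratic sum-of-squares composition formulas, beginning with Hrubeš [10], concern a different identity and do not supply phase-invariant measurements.

Several tools come from elsewhere.

- Nonnegativity of a cubic trace was used to bound graph eigenvalues by Räty, Sudakov and Tomon [11] and by Zhang [12]. Their extremal examples also come from finite geometry. We apply the idea to a completely positive map.
- Our normalization step is a form of operator scaling [13].
- The plane sections of an elliptic quadric, and their Fourier interpretation, are classical [14], [15]. So is the Fourier self-duality of squared Weyl coefficients; see, e.g., [16].
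- The linearity of the fibers of quadratic maps between spheres appears in Yiu [17].
- Averaging over Haar unitaries, followed by a net argument, is as in [18].

### B. Paper outline

Section II defines exact designs and characterizes them. Section III gives the construction, the matching lower bound, and the results on conditioning and approximate recovery. Section IV presents examples that show the scope of the bounds. The lemmas are proved in the Appendix.

## II. Problem formulation

### A. Measurement designs

A *design* of size $m$ is a list $A_1,\dots,A_m$ of complex $n\times n$ matrices, where $n\ge2$. Write $\mathrm j=\sqrt{-1}$ and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. The spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The letters $c,C$ denote positive absolute constants. We use the linear maps
$$\Phi(X)=\sum_i\langle A_i,X\rangle A_i,\qquad T(X)=\sum_iA_iXA_i^*,\qquad J(X)=(\operatorname{tr}X)I .$$

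For a Hermitian design, these maps are self-adjoint on the $n^2$-dimensional real space of Hermitian matrices. We write $\operatorname{Tr}$ and $\|\cdot\|_{(3)}$ for the trace and the Schatten 3-norm of maps on that space.

We absorb normalizing factors into the $A_i$. The concentration property of [1, Lemma 3] then takes the form
$$\|\Phi(uv^*)-uv^*\|\le\nu\quad\text{for all unit }u,v. \tag{2}$$

### B. Spectral initialization

Put
$$S(x)=\sum_i\bar y_iA_i=\Phi(xx^*),\qquad \phi(x)=\sum_i|y_i|^2=x^*S(x)x .$$
Differentiation gives
$$d\phi_x(h)=2\operatorname{Re}\,h^*\big(S(x)+S(x)^*\big)x. \tag{3}$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S(x)$, and let $\operatorname{dist}(w,x)=\min_\omega\|w-e^{\mathrm j\omega}x\|$.

- A design is *$\delta$-accurate* if, for every unit $x$, we have $S(x)\ne0$ and every leading left or right unit singular vector $w$ satisfies $\operatorname{dist}(w,x)\le\delta$.
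- It is *exact* if it is $0$-accurate.
- It has *gap* $\gamma$ if $\sigma_2\le(1-\gamma)\sigma_1$ for every $x$.

Let $m_*(n)$ be the least size of an exact design. Orthogonal projection onto the span of a design is the map $\Phi$ of an orthonormal basis of that span. Our lower bounds therefore cover the projection variant suggested in [1] as well.

For Hermitian matrices $H_i$, write $F(x)=(x^*H_ix)_i$. Then
$$z^*S(x)z=\langle F(x),F(z)\rangle. \tag{4}$$

**Lemma 1.**

(a) *After a common rescaling, an exact design satisfies*
$$\Phi+T=\mathrm{id}+J, \tag{5}$$
*and some Hermitian design of the same size has the same $\Phi$.*

(b) *A Hermitian design is exact if and only if, after a common rescaling, the following hold.*

- **(E1)** $\|F(x)\|=\|x\|^2$ *for all $x$.*
- **(E2)** *For unit $x,z$, the relation $F(z)=\pm F(x)$ implies $\operatorname{dist}(z,x)=0$.*

Under (E1), the norm estimate $\|y\|^{1/2}$ of [1] equals $\|x\|$. Moreover, for *arbitrary* data $y\in\mathbb C^m$ and $S_y=\sum_i(\operatorname{Re}y_i)H_i$,
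$$\sum_i|z^*H_iz-y_i|^2=\|zz^*-S_y\|_F^2+\|y\|^2-\|S_y\|_F^2 .$$
Thus a top eigenpair $(\lambda,v)$ of $S_y$ gives a global least-squares solution $\max(\lambda,0)^{1/2}v$ at every noise level.

The analysis in [1] is written for the right singular vector. For many designs, requiring only this vector to be exact makes no difference.

**Lemma 2.** *Suppose that $\sum_iA_iA_i^*=\sum_iA_i^*A_i$, as holds when all $A_i$ are normal. If, for every unit $x$, the leading right singular space of $S(x)$ is $\mathbb Cx$, then the design is exact.*

## III. Recovery analysis

### A. Constructing exact designs

Let $q$ be a prime power and $n=q^2$. Index the coordinates of $\mathbb C^n$ by $u\in\mathbb F_q^2$, and fix a nontrivial additive character $\psi$ of $\mathbb F_q$. For $a=(s,t)\in\mathbb F_q^2\times\mathbb F_q^2$, define the unitary Weyl matrix
$$(W_ax)(u)=\psi(t\cdot u)\,x(u+s).$$
Set $\kappa=1$ if $q$ is even and $\kappa=2$ if $q$ is odd.

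**Lemma 3.** *There is a list $\mathcal L$ of $\kappa(q^2+1)$ one-dimensional subspaces of $\mathbb F_q^4$ such that, for all $x\in\mathbb C^n$,*
$$\sum_{\ell\in\mathcal L}\ \sum_{a\in\ell\setminus\{0\}}|x^*W_ax|^2=\kappa(q-1)\|x\|^4. \tag{6}$$
*Each $\ell$ determines $q$ orthogonal projections $\Pi_{\ell,b}$ of rank $q$ that sum to $I$, and*
$$\sum_{\ell\in\mathcal L}\sum_{b=1}^q\|\Pi_{\ell,b}x\|^4=\kappa(q+1)\|x\|^4. \tag{7}$$

This gives (E1) with about $\kappa n^{3/2}$ matrices, but (E2) can fail. We repair it by refining just one of the decompositions.

**Lemma 4.** *For every prime power $q$,*
$$m_*(q^2)\le\kappa q(q^2+1)-q+q\,m_*(q).$$
*The bound is attained by a Hermitian design whose real span contains $I$.*

### B. Establishing the threshold

The lower bound combines (5) with the positivity of a trace. We state the required facts so that they also apply to approximate recovery.

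**Lemma 5.** *For every Hermitian design,*
$$\operatorname{Tr}T=\sum_i(\operatorname{tr}H_i)^2,\qquad \operatorname{Tr}T^3\ge0.$$
*If $|\phi-1|\le\epsilon$ on the unit sphere, then $\mathcal E=\Phi+T-\mathrm{id}-J$ satisfies*
$$\|\mathcal E\|_{(3)}^3\le128\,\epsilon^3n^4.$$

An exact design can be badly conditioned. The next lemma removes this difficulty without increasing the size.

**Lemma 6.** *Let $n\ge3$. If $m$ Hermitian matrices satisfy (E1) and (E2), then some $m$ traceless Hermitian matrices satisfy (E1).*

We can now state the main result.

**Theorem 1.**

1. *For every $n\ge2$, we have $m_*(n)\ge n^{3/2}-2n$.*
2. *If $n$ is a power of 4, then $m_*(n)\le n^{3/2}+16n^{5/4}$. For general $n\to\infty$, we have $m_*(n)\le(2+o(1))n^{3/2}$. Both upper bounds are achieved by full-rank Hermitian matrices.*

*Proof.* **Part 1: the lower bound.** We may assume $n\ge5$ and $m=m_*(n)\le n^{3/2}$. By Lemmas 1 and 6, there are $m$ traceless Hermitian matrices satisfying (E1). For these matrices, Lemma 5 with $\epsilon=0$ gives $T=\mathrm{id}+J-\Phi$.

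Since $\Phi(I)=0$, the map $T$ has eigenvalue $n+1$ at $I$. Its other $n^2-1$ eigenvalues are $1-\mu_k$, where $\mu_k\ge0$ and at most $m$ of the $\mu_k$ are nonzero. From $\operatorname{Tr}T=0$ we get $\sum_k\mu_k=n(n+1)$.

Put $\beta_k=\max(\mu_k-1,0)$. Then
$$\sum_k\beta_k\ge n(n+1)-m\ge n(n+1)(1-n^{-1/2}).$$
The inequality $\operatorname{Tr}T^3\ge0$ gives
$$\sum_k\beta_k^3\le(n+1)^3+n^2-1=n(n+1)(n+3).$$
By Hölder's inequality, $(\sum_k\beta_k)^3\le m^2\sum_k\beta_k^3$. Also $(n+1)^2/(n+3)\ge n-1\ge n(1-n^{-1/2})$. Therefore
$$m^2\ge\frac{n^2(n+1)^2}{n+3}(1-n^{-1/2})^3\ge n^3(1-n^{-1/2})^4 .$$
Taking square roots gives $m\ge n^{3/2}-2n+n^{1/2}$.

**Part 2: the upper bounds.** Compressing Hermitian matrices to a subspace preserves (E1) and (E2), so $m_*$ is nondecreasing. An orthonormal basis of Hermitian matrices has $\Phi=\mathrm{id}$, so $m_*(k)\le k^2$.

For even $q$, Lemma 4 reads
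$$m_*(q^2)\le q^3+q\,m_*(q). \tag{8}$$
Hence $m_*(q^2)\le2q^3$. Rounding $\sqrt k$ up to a power of 2 shows that $m_*(k)\le16k^{3/2}$ for all $k$. Substituting this into (8) proves the bound for powers of 4.

For general $n$, let $q$ be the least prime with $q\ge\sqrt n$. The prime number theorem gives $q=(1+o(1))\sqrt n$, and Lemma 4 gives
$$m_*(n)\le2q^3+q+16q^{5/2}.$$

Finally, replace each $H_i$ by $\sum_kO_{ik}H_k$, where $O$ is a Haar-random real orthogonal matrix. This leaves $\Phi$ unchanged. The real span contains $I$, so $\det(\sum_k\xi_kH_k)$ is a nonzero homogeneous polynomial in $\xi$. Each row of $O$ is uniform on the sphere, so all the new matrices are invertible almost surely. ∎

### C. Conditioning and approximate recovery

Exactness is compatible with the concentration property on which [1] relies.

**Theorem 2.** *For every $n\ge2$ and $0<\nu<1$, there is an exact Hermitian design of size at most $C\nu^{-2}n^{3/2}$ that satisfies (2) and has gap $1-\nu$. When $n$ is a power of 4, its matrices can be taken to be multiples of unitaries.*

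*Proof.* It suffices to obtain (E1) and (2). Indeed, (E1) and (4) imply $S(x)x=x$ for unit $x$, and (2) bounds the remaining singular values by $\nu$. Both properties pass to compressions, so we may take $n=q^2$ with $q$ even.

*a) An isotropic design.* In this case $W_a^2=\pm I$. Multiplying $W_a$ by $\mathrm j$ when necessary makes it Hermitian. Take the matrix $n^{-1/2}I$ together with the $(q-1)(q^2+1)$ matrices $\sqrt{(q+1)/n}\,W_a$ indexed as in (6). This design satisfies (E1). Denote its maps by $F_0$ and $\Phi_0$.

The map $\Phi_0$ fixes $I$ and has trace $n^2-1$ on the traceless matrices. By Schur's lemma, a Haar-random conjugate of the design has $\mathbb E\Phi=\mathrm{id}$.

*b) Concentration.* Take the union of $L$ conjugates by independent Haar unitaries $U_l$, scaled by $L^{-1/2}$. It still satisfies (E1). For fixed unit $x,z$, the variable
$$D(x,z)=z^*(\Phi-\mathrm{id})(xx^*)z=\frac1L\sum_{l=1}^L\langle F_0(U_l^*x),F_0(U_l^*z)\rangle-|x^*z|^2$$
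has mean zero.

By (4) and (E1), the function $\langle F_0(x),F_0(z)\rangle$ is 2-Lipschitz in each unit argument. Thus $D(x,z)$ is $4/\sqrt L$-Lipschitz in $(U_l)$, for the $\ell_2$-sum of Frobenius distances. By [19, Corollary 17], a $\Lambda$-Lipschitz function of independent $n\times n$ Haar unitaries deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/\Lambda^2}$. Hence
$$\Pr\big(|D(x,z)|>\nu/4\big)\le2e^{-cnL\nu^2}.$$

*c) Union bound.* The unit sphere has a $1/8$-net with at most $17^{2n}$ points. For $L=\lceil C\nu^{-2}\rceil$, some choice of unitaries gives $|D|\le\nu/4$ on all pairs from the net.

Let $M=\sup|D|$ over unit vectors. In each argument, $D$ is a Hermitian form of norm at most $M$. Therefore $M\le\nu/4+M/2$, so $M\le\nu/2$.

It follows that $\|(\Phi-\mathrm{id})X\|\le\frac\nu2\|X\|_*$ for Hermitian $X$. Write $uv^*=X+\mathrm jY$, with $X,Y$ Hermitian and of nuclear norm at most 1. This gives (2). ∎

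The next theorem shows that the lower bound survives a small error.

**Theorem 3.** *Let $n\ge2$, $0<\gamma\le1$ and $0<\delta\le\gamma/100$. Every $\delta$-accurate design with gap $\gamma$, Hermitian or not, has size*
$$m\ge c\,\gamma^{3/2}\min\{n^{3/2},\,n\delta^{-3/2}\}.$$

*Proof.* *a) The function $\phi$ is nearly constant.* For unit $x$, write $S=\sigma_1uv^*+S'$, where $S'v=0$ and $u^*S'=0$. The components of $x$ orthogonal to $u$ and to $v$ each have norm at most $\delta$. Hence
$$\phi(x)\ge\sigma_1(1-\delta^2)-\sigma_2\delta^2\ge(1-2\delta^2)\sigma_1. \tag{9}$$
The components of $Sx$ and $S^*x$ orthogonal to $x$ therefore have norm at most $(\sigma_1^2-\phi^2)^{1/2}\le2\delta\sigma_1$.

By (3), the derivative of $\phi$ along a unit tangent vector is at most $8\delta\sigma_1\le9\delta\phi$ in absolute value. Up to phase, any two unit vectors are joined by an arc of length at most $\pi/2$. After rescaling, we thus have
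$$1-15\delta\le\phi\le1\quad\text{on the unit sphere}.$$

*b) The trace of $\Phi$ is large.* Split each $A_i$ as $H_{2i-1}+\mathrm jH_{2i}$, with both parts Hermitian. From here on, $F,\Phi,T$ refer to these $2m$ matrices, while $S$ refers to the original design. Then
$$\|F(x)\|^2=\phi(x),\qquad \langle F(x),F(z)\rangle=\operatorname{Re}z^*S(x)z.$$

Let $g=\mathbb EF(z)$ for a uniform unit vector $z$, so that $g_i=\operatorname{tr}H_i/n$. The gap and (9) give
$$\langle F(x),g\rangle=\frac{\operatorname{Re}\operatorname{tr}S(x)}n\le(1-\gamma/2)\sigma_1\le(1-\gamma/3)\phi(x).$$
Averaging over $x$ yields $\mathbb E\|F-g\|^2\ge(\gamma/3)\mathbb E\phi\ge\gamma/4$.

For traceless Hermitian $K$, we have $\mathbb E(z^*Kz)^2=\|K\|_F^2/(n(n+1))$. Consequently,
$$\operatorname{Tr}\Phi=\sum_i\|H_i\|_F^2\ge\sum_i\|H_i-g_iI\|_F^2\ge\gamma n^2/4. \tag{10}$$

*c) The cubic norm of $\Phi$ is small.* Put $B=\Phi+T=\mathrm{id}+J+\mathcal E$. Lemma 5 with $\epsilon=15\delta$ gives
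$$\|B\|_{(3)}\le n^{2/3}+n+76\,\delta n^{4/3}.$$
Since $\Phi$ is positive semidefinite, each ordered eigenvalue of $T$ is at most the corresponding eigenvalue of $B$. The cubes of the positive eigenvalues of $T$ therefore sum to at most $\|B\|_{(3)}^3$.

As $\operatorname{Tr}T^3\ge0$, we obtain $\|T\|_{(3)}^3\le2\|B\|_{(3)}^3$, and hence $\|\Phi\|_{(3)}\le3\|B\|_{(3)}$. The rank of $\Phi$ is at most $2m$. Hölder's inequality and (10) give
$$\gamma n^2/4\le3(2m)^{2/3}\big(2n+76\,\delta n^{4/3}\big),$$
which proves the claim. ∎

Fix the gap at $1/2$ and let $\delta\le1/200$. Theorems 2 and 3 show that the optimal size has order $n^{3/2}$ for all $\delta\le n^{-1/3}$.

For Gaussian matrices, the proof of [1, Lemma 3] gives (2) with $m=O(n/\nu^2)$. Standard singular vector perturbation then gives accuracy $O(\nu)$. For larger $\delta$, the optimal size is thus between $cn\delta^{-3/2}$ and $C\min\{n^{3/2},n\delta^{-2}\}$. We do not close this gap.

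## IV. Examples

### A. Sizes in finite dimensions

For $q=2$, identity (6) is the familiar one for five anticommuting $4\times4$ matrices, which define the Hopf map $S^7\to S^4$. Iterating (8) from $m_*(4)\le16$ gives the following sizes.

| $n$ | Lower bound | Construction | $n^2$ |
|---:|---:|---:|---:|
| 16 | 32 | 128 | 256 |
| 256 | 3,584 | 6,144 | 65,536 |
| 65,536 | 16,646,144 | 18,350,080 | 4,294,967,296 |

### B. High rank is necessary

If every $A_i$ has rank at most $r$, then $T$ has rank at most $mr^2$. The right side of (5) is invertible, so an exact design has
$$m\ge n^2/(r^2+1).$$
In particular, the rank-one measurements of phase retrieval cannot be exact with $o(n^2)$ matrices. The saving in Theorem 1 belongs to the high-rank setting of [1].

### C. Scope of the lower bounds

The requirement that *every* signal be recovered matters. Consider the $2n$ matrices
$$I,\qquad I-2e_1e_1^*,\qquad e_1e_k^*+e_ke_1^*,\qquad \mathrm j(e_1e_k^*-e_ke_1^*)\qquad(2\le k\le n),$$
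each divided by $\sqrt2$. They satisfy (E1), and by (4) their initializer is exact whenever $x_1\ne0$.

The choice of estimator also matters. Let $p_x$ be the polynomial with coefficient vector $x$. Sum $|p_xp_z'-p_x'p_z|^2$ over $2n-3$ distinct points, and write the result as $z^*R(x)z$. The matrix $R(x)$ depends linearly on $O(n)$ quadratic measurements of $x$.

The Wronskian $p_xp_z'-p_x'p_z$ has degree at most $2n-4$. For $x\ne0$, it vanishes identically only when $z\in\mathbb Cx$. Hence $\ker R(x)=\mathbb Cx$, and a different eigenvector method, similar in spirit to polarization [20], needs only $O(n)$ measurements. Our lower bounds concern the back-projection $\sum_i\bar y_iA_i$.

## V. Conclusion

With suitably chosen full-rank matrices, the spectral stage of [1] solves the quadratic system on its own. For both singular vectors to be exact on all signals, order $n^{3/2}$ measurements are necessary and sufficient. The leading constant is 1 along powers of 4.

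Three questions remain. The first is whether the constant is 1 in all dimensions. The second is the optimal cost of accuracy $\delta\gg n^{-1/3}$. The third is whether designs outside Lemma 2 can be smaller when only the right singular vector must be exact.

## Appendix: Proofs of the lemmas

### A. Proof of Lemma 1

(a) For unit $x$, exactness and $x^*Sx=\phi(x)\ge0$ imply $Sx=S^*x=\phi(x)x$, with $\phi(x)>0$. By (3), $\phi$ is constant on the sphere. Rescale so that this constant is 1. Then $S(x)x=\|x\|^2x$ for every $x$.

Both sides are polynomials in $x$ and $\bar x$, so we may replace $x^*$ by an independent vector $w^*$:
$$\sum_i(w^*A_i^*x)A_ix=(w^*x)x.$$
Polarizing in $x$ gives
$$\sum_i(w^*A_i^*u)A_iv+\sum_i(w^*A_i^*v)A_iu=(w^*u)v+(w^*v)u.$$
This is (5), evaluated at $X=uw^*$ and applied to $v$.

By (5), $\Phi$ preserves Hermitian matrices. Its restriction to them is positive semidefinite and has real rank at most $m$. Diagonalizing this restriction gives $\Phi=\sum_{i=1}^m\langle H_i,\cdot\rangle H_i$, with each $H_i$ Hermitian and possibly zero.

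(b) Part (a) shows that exactness implies (E1) after rescaling. Assume (E1), and let $x,z$ be unit vectors. By (4) and the Cauchy–Schwarz inequality, $z^*S(x)z\in[-1,1]$, and the value is $\pm1$ precisely when $F(z)=\pm F(x)$.

Thus $\|S(x)\|=1$, and these vectors $z$ are precisely the unit eigenvectors with eigenvalue $\pm1$. The leading singular space is therefore $\mathbb Cx$ for every $x$ if and only if (E2) holds. ∎

### B. Proof of Lemma 2

For unit $x$, write $S=\sigma_1ux^*+S'$, where $S'x=0$, $u^*S'=0$ and $\|S'\|=\sigma_2<\sigma_1$. Then $\|Sx\|=\sigma_1$ and
$$\|S^*x\|^2\le\sigma_1^2|u^*x|^2+\sigma_2^2(1-|u^*x|^2).$$
Hence $\|Sx\|\ge\|S^*x\|$, with equality only if $u\in\mathbb Cx$.

Consider the vector field $w(x)=(S(x)-S(x)^*)x$. It is tangent to spheres, since $x^*w(x)=0$. Its real divergence is
$$2\operatorname{Re}\sum_k\frac{\partial w_k}{\partial x_k}=2\,x^*\sum_i(A_i^*A_i-A_iA_i^*)\,x=0.$$
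By (3), $d\phi_x(w)=2(\|Sx\|^2-\|S^*x\|^2)$, which is nonnegative everywhere by homogeneity. The divergence theorem for $\phi w$ shows that its integral over the unit ball is zero. It therefore vanishes identically, and $u\in\mathbb Cx$ for every unit $x$. ∎

### C. Proof of Lemma 3

*a) Fourier self-duality.* For $a=(s,t)$ and $b=(s',t')$, put $[a,b]=s\cdot t'-t\cdot s'$. Direct calculation gives
$$W_aW_b=\psi(s\cdot t')W_{a+b}=\psi([a,b])W_bW_a .$$
The matrices $W_a/\sqrt n$ form an orthonormal basis.

Fix a unit $x$, and let $p(a)=|x^*W_ax|^2$. Expanding $xx^*$ in this basis gives
$$p(a)=\langle xx^*,W_axx^*W_a^*\rangle=\frac1n\sum_b\psi([a,b])\,p(b).$$
In particular, $p(0)=1$ and $\sum_bp(b)=q^2$. For a one-dimensional subspace $\ell$, summing over $a\in\ell$ yields
$$P(\ell):=\sum_{a\in\ell}p(a)=\frac1q\sum_{b\in\ell^\perp}p(b), \tag{11}$$
where $\perp$ refers to $[\cdot,\cdot]$.

*b) The elliptic quadric.* Choose $\eta\in\mathbb F_q$ such that $\xi^2+\xi+\eta$ is irreducible, and set
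$$\theta(s,t)=s_1t_1+s_2^2+s_2t_2+\eta t_2^2.$$
Let $\mathcal O$ be the set of projective points on which $\theta$ vanishes. We use three standard facts [14, Chs. 15–16]:

- $|\mathcal O|=q^2+1$.
- Every projective plane meets $\mathcal O$ in either $1$ or $q+1$ points.
- The planes meeting $\mathcal O$ once are its $q^2+1$ tangent planes. These are the orthogonal complements of its points under the polar form $\theta(a+b)-\theta(a)-\theta(b)$.

Let $\mathcal O'$ consist of the points $\ell$ for which $\ell^\perp$ is tangent. Then $|\mathcal O'|=q^2+1$. For even $q$, the polar form equals $[a,b]$, so $\mathcal O'=\mathcal O$.

A nonzero vector $b$ lies in $\ell^\perp$ for exactly one $\ell\in\mathcal O$ if it spans a point of $\mathcal O'$. Otherwise it does so for exactly $q+1$ of them. Summing (11) over $\mathcal O$ gives
$$q\sum_{\ell\in\mathcal O}P(\ell)=(q^2+1)+(q+1)(q^2-1)-q\sum_{\ell\in\mathcal O'}\big(P(\ell)-1\big).$$
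Rearranging,
$$\sum_{\ell\in\mathcal O}P(\ell)+\sum_{\ell\in\mathcal O'}P(\ell)=2q(q+1).$$

Take $\mathcal L=\mathcal O$ for even $q$. For odd $q$, concatenate $\mathcal O$ and $\mathcal O'$, keeping repetitions. In both cases
$$\sum_{\ell\in\mathcal L}P(\ell)=\kappa q(q+1). \tag{12}$$
Removing the terms with $a=0$ gives (6).

*c) The projections.* The matrices $W_a$ with $a\in\ell$ span a commutative $*$-algebra of dimension $q$ that contains $I$. Let $\Pi_{\ell,1},\dots,\Pi_{\ell,q}$ be its minimal projections. Project $xx^*$ orthogonally onto this algebra, and compute the squared norm in each of the two bases:
$$\frac{P(\ell)}n=\sum_{b=1}^q\frac{\|\Pi_{\ell,b}x\|^4}{\operatorname{rank}\Pi_{\ell,b}}.$$
A unit vector in the range of $\Pi_{\ell,b}$ is a common eigenvector of these $W_a$, so it has $P(\ell)=q$. Hence every rank equals $q$. It follows that $P(\ell)=q\sum_b\|\Pi_{\ell,b}x\|^4$, and (12) becomes (7). ∎

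### D. Proof of Lemma 4

Fix one entry $\ell_0$ of $\mathcal L$, and write $x_b=\Pi_{\ell_0,b}x$. By Lemma 1, the range of each $\Pi_{\ell_0,b}$ carries a Hermitian design of size $m_*(q)$ satisfying (E1) and (E2). Extend these matrices by zero, and use them in place of $\Pi_{\ell_0,b}$. Keep the projections of all other entries of $\mathcal L$. The resulting design has the stated size, and its span contains $I$.

The squared measurements in block $b$ sum to $\|x_b\|^4$. By (7), the whole design satisfies (E1) after scaling by $(\kappa(q+1))^{-1/2}$.

Let $x$ be a unit vector. The measurements from any retained decomposition have a positive sum, so $F(z)=-F(x)$ is impossible. As in the proof of Lemma 1, the unit vectors $z$ with $F(z)=F(x)$ form the unit sphere of an eigenspace $U$ of $S(x)$.

Suppose that $\dim U\ge2$. Choose $b$ with $x_b\ne0$, and then a unit vector $z\in U$ orthogonal to $x_b$. The block measurements of $z_b$ and $x_b$ agree. By (E1) and (E2) for the block, $z_b=e^{\mathrm j\omega}x_b$ for some $\omega$. This contradicts $x_b^*z_b=x_b^*z=0$. Hence $U=\mathbb Cx$, which proves (E2). ∎

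### E. Proof of Lemma 5

The map $X\mapsto KXK^*$ on Hermitian matrices has trace $|\operatorname{tr}K|^2$. This gives the formula for $\operatorname{Tr}T$, and also
$$\operatorname{Tr}T^3=\sum_{i,k,l}|\operatorname{tr}(H_iH_kH_l)|^2\ge0.$$

Let $\Delta(x)=\phi(x)-\|x\|^4$, and let $\omega$ be uniform on $[0,2\pi]$. For Hermitian $H$,
$$\mathbb E_\omega\big((x+e^{\mathrm j\omega}z)^*H(x+e^{\mathrm j\omega}z)\big)^2=(x^*Hx+z^*Hz)^2+2|x^*Hz|^2.$$
Sum this over the $H_i$ and subtract the case $H=I$ to obtain
$$\mathbb E_\omega\Delta(x+e^{\mathrm j\omega}z)=\Delta(x)+\Delta(z)+2z^*\mathcal E(xx^*)z.$$

For unit $x,z$, we have $\mathbb E_\omega\|x+e^{\mathrm j\omega}z\|^4\le6$. Since $|\Delta(w)|\le\epsilon\|w\|^4$, it follows that $\|\mathcal E(xx^*)\|\le4\epsilon$. Spectral decomposition now gives
$$\|\mathcal E(X)\|_F\le4\epsilon\sqrt n\,\|X\|_*\quad\text{for Hermitian }X.$$

As $\|X\|_*\le\sqrt n\|X\|_F$, every eigenvalue of $\mathcal E$ has modulus at most $4\epsilon n$. The standard orthonormal basis of Hermitian matrices has nuclear norms at most $\sqrt2$, so $\operatorname{Tr}\mathcal E^2\le32\epsilon^2n^3$. Multiplying these two bounds proves the claim. ∎

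### F. Proof of Lemma 6

On Hermitian matrices, define the symmetric bilinear form
$$Q(X,Y)=\operatorname{tr}X\operatorname{tr}Y-\sum_i\operatorname{tr}(H_iX)\operatorname{tr}(H_iY).$$
It has at most one positive eigenvalue and at most $m$ negative ones. For unit $u,v$, (E1) gives
$$Q(uu^*,vv^*)=\tfrac12\|F(u)-F(v)\|^2.$$
This is zero when $u=v$. By (E2) and compactness, it is at least some $c_0>0$ on orthonormal pairs.

Let $X$ be positive definite, with determinant 1 and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Since $\lambda_1\lambda_2^{n-1}\ge1$,
$$Q(X,X)\ge c_0\lambda_1\lambda_2\ge c_0\lambda_1^{(n-2)/(n-1)}.$$
For $n\ge3$, the sublevel sets of $Q(X,X)$ among such matrices are therefore compact. The minimum is attained at some $G^2$, with $G$ positive definite. Define
$$\widetilde Q(X,Y)=\frac{n^2\,Q(GXG,GYG)}{Q(G^2,G^2)}.$$

For traceless Hermitian $Y$, the function $\widetilde Q(e^{tY},e^{tY})$ is minimized at $t=0$. Thus $\widetilde Q(I,Y)=0$, while $\widetilde Q(I,I)=n^2$.

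The form $\widetilde Q$ has the same inertia as $Q$. It is therefore negative semidefinite, of rank at most $m$, on the traceless matrices. Hence there are traceless Hermitian $K_1,\dots,K_m$ with
$$\widetilde Q(X,X)=(\operatorname{tr}X)^2-\sum_i\big(\operatorname{tr}K_iX\big)^2.$$
Finally, $\widetilde Q(xx^*,xx^*)=0$, because $Gxx^*G=(Gx)(Gx)^*$. This is (E1) for the $K_i$. ∎
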